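# An Exact Integrability Criterion for the Markov Random Fields of Graph Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph coupling model of dimension reduction rests on a theorem of Van Assel, Espinasse, Chiquet and Picard: a shift-invariant pairwise Markov random field can be normalized, modulo translations, if its kernel is bounded and integrable. We replace this hypothesis by a condition that is necessary and sufficient for every graph and every unimodal kernel. No boundedness, decay rate or regular variation is assumed. The condition is the convergence of one explicit integral, indexed by the principal partition of the graph. For arbitrary kernels, it is the weakest sufficient condition that depends only on the volumes of the level sets. In general it is not equivalent to membership in any linear space of functions. We also estimate the partition function within a factor 4 per coordinate, uniformly in the graph, the unimodal kernel and the dimension. For radial kernels the factor is 2, which is optimal.

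## 1 Introduction

Neighbor embedding methods such as t-SNE [16], LargeVis [14] and UMAP [10] represent data in low dimension by matching pairwise similarities. Van Assel, Espinasse, Chiquet and Picard [15] derived their objectives from a single probabilistic model; see [13] for a later alternative. Given a latent graph $W$, the rows of $X\in\mathbb R^{n\times p}$ follow a Markov random field (MRF) with unnormalized density
$$f_k(X,W)=\prod_{i\ne j}k(X_i-X_j)^{W_{ij}}.$$
Translating a connected component does not change $f_k$, so one integrates over the space $\mathcal S_C$ of configurations centered on each component. Theorem 1 of [15] states that the resulting partition function $\mathcal C_k(W)$ is finite if $k\in L^1\cap L^\infty$. This hypothesis ignores the graph. It also excludes the planar t-SNE kernel and the latent kernels of LargeVis and UMAP.

Two lines of work in analysis give finer information on such integrals. Power counting, which goes back to Weinberg [17], treats kernels that behave like powers. Recently Zhou, Yang and Wang [18] characterized the bounded multilinear forms with power kernels, endpoints included, using merge trees and nested critical sets. Generalized Hölder and Brascamp–Lieb inequalities treat arbitrary kernels. They give sufficient conditions in Lebesgue spaces, governed by a matroid polytope [1, 2, 11], and in Lorentz spaces [3, 11]. The spanning tree bound of [15] is an extreme case, and it has recently been used for lattice sums as well [5].

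The first approach is exact for special kernels, while the second is general but only sufficient. In this work we give a criterion that is exact for all unimodal kernels, and we show that membership in a function space cannot replace it.

**Outline.** We write the kernel as a mixture of indicators of its level sets, a device also used for random surfaces [6]. The partition function becomes an average of volumes of convex bodies, and we compare each volume with a product along a minimum spanning forest. We then show that, up to a constant, the average is carried by levels that are compatible with the principal partition of the graph. Our contributions are the following.

- We characterize integrability for all graphs and all unimodal kernels (Theorem 1). Already on four nodes, the admissible kernels are not closed under addition (Proposition 2).
- We estimate the partition function within a universal factor per coordinate, with the optimal factor for radial kernels (Theorem 2). For log-concave kernels this gives a product formula (Corollary 1).
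- We compute the threshold for logarithmically corrected tails on every graph (Corollary 2), and the exact hypotheses required by the graph priors of [15] (Corollary 3).

## 2 Exact Integrability of the Pairwise MRF

Fix a nonzero $W$ in $\mathcal S_W=\{W\in\mathbb N^{n\times n}: W_{ii}=0,\ W_{ij}\le n\}$. Let $\mathcal E$ be the set of unordered pairs $e=ij$ with positive weight $w_e=W_{ij}+W_{ji}$. The connected components have sizes $n_1,\dots,n_R$. A *spanning forest* consists of one spanning tree per component, and has $N=n-R$ edges. A *kernel* is an even Borel function $k:\mathbb R^p\to[0,\infty]$. We write $|\cdot|$ for Lebesgue measure and set $0\cdot\infty=0$.

It is convenient to pin one node of each component at the origin. Let $\mathcal I_k(W)$ be the integral of $f_k(\cdot,W)$ over the other $N$ nodes. On a component of size $\nu$, the centering map has Gram determinant $\det(I_{\nu-1}-\nu^{-1}\mathbf 1\mathbf 1^\top)=1/\nu$ in each coordinate. Hence
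$$\mathcal C_k(W)=(n_1\cdots n_R)^{-p/2}\,\mathcal I_k(W).$$

### 2.1 Principal Partition of the Graph

For $F\subset\mathcal E$, let $w(F)$ be its total weight and $r(F)$ the largest number of edges of a forest contained in $F$.

**Definition 1.** Let $h$ be the least concave function on $[0,N]$ such that $h(r(F))\ge w(F)$ for all $F\subset\mathcal E$. A set $F$ is *tight* if equality holds. The *densities* of $W$ are $d_i=h(i)-h(i-1)$ for $1\le i\le N$.

The densities are non-increasing. The first and last are the fractional arboricity and the strength of the graph:
$$\gamma=d_1=\max_{F\neq\emptyset}\frac{w(F)}{r(F)},\qquad \sigma=d_N=\min_{r(F)<N}\frac{w(\mathcal E\setminus F)}{N-r(F)}.$$
Since $w(\mathcal E\setminus F)\ge\#(\mathcal E\setminus F)\ge N-r(F)$, we have $\sigma\ge1$. Equality holds exactly when some edge of weight one is a bridge.

The tight sets have the following classical structure, called the principal partition. It can be computed in polynomial time; see the survey [8]. Appendix A.1 recalls a proof.

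**Proposition 1.** *There is a partition $\mathcal B$ of $\mathcal E$ into blocks, with a partial order $\preceq$ and integers $r_b\ge1$, such that the following hold.*

1. *The tight sets are exactly the unions of the down-sets of $(\mathcal B,\preceq)$.*
2. *Every tight set satisfies $r(F)=\sum_{b\subset F}r_b$.*
3. *Put $w_b=w(b)$ and $\delta_b=w_b/r_b$. If the blocks are listed along any linear extension of $\preceq$ and each $\delta_b$ is repeated $r_b$ times, the resulting sequence is $(d_1,\dots,d_N)$.*

### 2.2 Level Sets and the Integrability Criterion

The kernel enters through its level sets and their volumes,
$$K(t)=\{x:k(x)>\mathrm e^{-t}\},\qquad M(t)=|K(t)|,\qquad t\in\mathbb R.$$
We call $k$ *unimodal* if every $K(t)$ is convex, and *radial* if it is a non-increasing function of some norm. Radial kernels and log-concave kernels are unimodal. Recall that $\int k^d=d\int M(t)\mathrm e^{-dt}\,\mathrm dt$, and that $k$ lies in the Lorentz space $L^{d,s}$ exactly when $\int (M(t)\mathrm e^{-dt})^{s/d}\,\mathrm dt<\infty$.

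**Definition 2.** Let $\mathcal O=\{u\in\mathbb R^{\mathcal B}: u_b\le u_{b'}\text{ whenever }b\preceq b'\}$, and set
$$\mathcal J_k(W)=\int_{\mathcal O}\ \prod_{b\in\mathcal B}M(u_b)^{r_b}\,w_b\,\mathrm e^{-w_bu_b}\,\mathrm du .$$

**An unbalanced cycle.** Consider the cycle on four nodes with weights $3,2,2,2$. Here $h(x)=3x$, and the tight sets are $\emptyset$, the heavy edge and $\mathcal E$. There are two blocks, the heavy edge preceding the rest, with ranks 1 and 2. Thus
$$\mathcal J_k(W)=18\iint_{u\le v}a(u)\,a(v)^2\,\mathrm du\,\mathrm dv,\qquad a(t)=M(t)\mathrm e^{-3t}.\tag{1}$$

Our main result is that integrals of this kind decide integrability.

**Theorem 1.** *There is a finite constant $A(W)$, independent of $k$ and $p$, such that every kernel satisfies*
$$\mathcal I_k(W)\le A(W)\,\mathcal J_k(W).$$
*If $k$ is unimodal, then also $\mathcal I_k(W)\ge 4^{-pN}\mathcal J_k(W)$. In particular, for unimodal $k$, the function $f_k(\cdot,W)$ is integrable on $\mathcal S_C$ if and only if $\mathcal J_k(W)<\infty$.*

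The proof is in Appendix A.2.

**Remark 1.** Every non-decreasing left-continuous $M\ge0$ comes from a radial kernel, namely
$$k^*(x)=\sup\{\mathrm e^{-t}:M(t)>v_p\|x\|_2^p\},$$
where $v_p$ is the volume of the unit ball and $\sup\emptyset=0$. Applying Theorem 1 to $k^*$ shows that any condition on $M$ that guarantees integrability implies $\mathcal J_k(W)<\infty$. Theorem 1 therefore contains the theorem of [15], and every sufficient Lebesgue, Lorentz or Orlicz condition on $k$. That $k^*$ is the worst kernel with a given $M$ is the rearrangement inequality of [4], which our proofs do not use.

**Remark 2.** Necessity requires some shape assumption. If $k$ is the indicator of $\{x:x_1\in(\frac13,\frac23)+\mathbb Z\}$ and $W$ is a triangle, then $f_k=0$ while $\mathcal J_k(W)=\infty$.

For a graph with a single block, the criterion reads $k\in L^{\sigma,\sigma N}$. No description of this type exists in general (Appendix A.3).

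**Proposition 2.** *Let $W$ be the unbalanced cycle. In every dimension there are bounded kernels $k_1,k_2$, radial for the Euclidean norm, such that $\mathcal C_{k_1}(W)$ and $\mathcal C_{k_2}(W)$ are finite but $\mathcal C_{k_1+k_2}(W)=\infty$.*

## 3 Spanning Forests as a Uniform Approximation of the Partition Function

The constant $A(W)$ can be large. To estimate the partition function uniformly in the graph, we keep one level per edge. With $T$ ranging over spanning forests, define
$$\mu(t)=\min_T\prod_{e\in T}M(t_e),\qquad \mathcal T_k(W)=\int_{\mathbb R^{\mathcal E}}\mu(t)\prod_{e\in\mathcal E}w_e\,\mathrm e^{-w_et_e}\,\mathrm dt .$$
If $k\le1$, this is the expected product of the $M(t_e)$ along the minimum spanning forest, when the $t_e$ are independent exponential variables with rates $w_e$.

**Theorem 2.** *Every kernel satisfies $\mathcal I_k(W)\le\mathcal T_k(W)$, with equality if the graph is a forest. If $k$ is unimodal, then*
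$$c^{-pN}\,\mathcal T_k(W)\le\mathcal I_k(W)\le\mathcal T_k(W),$$
*where $c=4$ in general and $c=2$ if $k$ is radial. For each dimension and each norm, $2$ is the smallest value of $c$ that is valid for all graphs and all kernels radial in that norm.*

The proof is in Appendix A.4. The functional $\mathcal T_k$ is similar in spirit to the Hepp bound for Feynman integrals [12]. For the indicator of an interval, Theorem 2 reduces to the elementary bounds on the volume of Lipschitz functions on a graph, a quantity studied in [9]. As in [18], our proof follows the merges of Kruskal's algorithm. The comparison of distances used there has distortion up to $n-1$, which would cost a factor $(n-1)^{pN}$ here. We avoid this loss by tracking how freely each cluster can move inside a convex body.

The densities then give explicit bounds (Appendix A.5).

**Corollary 1.** *Every kernel satisfies the upper bound below, and every unimodal kernel satisfies the lower bound, with $c$ as in Theorem 2:*
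$$c^{-pN}\prod_{i=1}^N\sup_{t}M(t)\mathrm e^{-d_it}\ \le\ \mathcal I_k(W)\ \le\ \prod_{i=1}^N\int k^{d_i}.$$
*If $k$ is finite and log-concave, then $\mathcal I_k(W)\ge16^{-pN}\prod_{i}\int k^{d_i}$.*

The upper bound is an instance of the generalized Hölder inequality [1, 2, 11]; our contribution is the two lower bounds. For the Gaussian kernel, the matrix-tree theorem computes $\mathcal I_k(W)$. Corollary 1 is a substitute for all log-concave kernels, which gives $\log\mathcal I_k(W)$ within $\log 16$ per coordinate.

## 4 Consequences for Pairwise Similarity Methods

### 4.1 Heavy-Tailed and Singular Kernels

Let $\mathcal B_\sigma$ be the set of blocks with $\delta_b=\sigma$. By Proposition 1 it is an up-set of $\mathcal B$. Its order determines what happens at the critical tail exponent (Appendix A.6).

**Corollary 2.** *Let $\alpha>0$ and $\beta\ge0$. Suppose that $k(x)$ lies between two positive multiples of $(2+\|x\|_2)^{-\alpha}\log^{-\beta}(2+\|x\|_2)$. Then $\mathcal C_k(W)<\infty$ if and only if either $\alpha\sigma>p$, or*
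$$\alpha\sigma=p\quad\text{and}\quad\beta>\max_U\frac{\#U}{\sum_{b\in U}w_b},$$
*where $U$ ranges over the nonempty up-sets of $\mathcal B_\sigma$.*

The case $\beta=0$ is classical power counting. For the unbalanced cycle with $\alpha=p/3$, the exact condition is $\beta>2/9$, whereas $k\in L^3$ requires $\beta>1/3$.

**t-SNE.** In embedding dimension $q$, the kernel $(1+\|z\|_2^2)^{-1}$ gives an integrable MRF exactly when $\sigma>q/2$. In the plane, this means that no edge of weight one is a bridge. The degeneracy found in [15] between connected components thus also occurs inside a component, across each such bridge.

**LargeVis and UMAP.** In the model of [15], the latent similarity $(1+a\|z\|_2^\alpha)^{-1}$ equals $k/(1+k)$, so $k(z)=a^{-1}\|z\|_2^{-\alpha}$. The integrand of $\mathcal J_k$ is then the exponential of an affine function. Since $\mathcal O$ is a union of lines parallel to $\mathbf 1$, no nonzero graph gives an integrable MRF.

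**Remark 3.** These divergences do not affect the loss functions derived in [15], because $\mathcal C_k(W)$ cancels between the prior and the likelihood. They determine whether the prior and the likelihood exist separately.

### 4.2 Kernels Compatible with the Graph Priors

The conjugate priors of [15] contain $\mathcal C_k(W)$ as a factor, so it must be finite on their whole support. The next result gives the exact replacement for $L^1\cap L^\infty$ (Appendix A.7).

**Corollary 3.** *Let $n\ge3$. Each condition in Table 1 implies that $\mathcal C_k(W)<\infty$ for all graphs of the corresponding family. The converse holds for the kernels in the last column.*

*Table 1: Exact hypotheses for each family of graphs.*

| Family | Condition on $k$ | Necessary for |
|---|---|---|
| $D$: unit out-degrees | $L^1\cap L^2$ | all kernels |
| $E$: total weight $n$ | $L^1\cap L^n$ | all kernels |
| $B$: binary weights $W_{ij}$ | $L^1\cap L^{n,\,n(n-1)}$ | unimodal kernels |
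| all of $\mathcal S_W$ | $L^1\cap L^{n^2,\,n^2(n-1)}$ | unimodal kernels |

## 5 Conclusion and Perspectives

For unimodal kernels, the existence of the graph coupling MRF depends only on the volumes of the level sets and on the principal partition of the graph. Minimum spanning forests give its partition function within a universal factor per coordinate.

Two questions remain open. We do not know whether the factor 4 in Theorem 2 can be lowered to 2 for all unimodal kernels. It would also be useful to extend Theorem 1 to edges carrying unrelated kernels, since our proof relies on a common function $M$.

## References

1. F. Avram and L. Brown. A generalized Hölder inequality and a generalized Szegő theorem. *Proc. Amer. Math. Soc.*, 107:687–695, 1989.
2. F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 134:335–361, 1998.
3. N. Bez, S. Lee, S. Nakamura and Y. Sawano. Sharpness of the Brascamp–Lieb inequality in Lorentz spaces. *Electron. Res. Announc. Math. Sci.*, 24, 2017.
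4. H. J. Brascamp, E. H. Lieb and J. M. Luttinger. A general rearrangement inequality for multiple integrals. *J. Funct. Anal.*, 17:227–237, 1974.
5. A. A. Buchheit and A. Rupp. Graph lattice sums and graph zeta functions for long-range interacting quantum lattice models. arXiv:2609.18918, 2026.
6. O. Cohen-Alloro and R. Peled. Rarity of extremal edges in random surfaces and other theoretical applications of cluster algorithms. arXiv:1711.00259, 2017.
7. J. Edmonds. Matroids and the greedy algorithm. *Math. Programming*, 1:127–136, 1971.
8. S. Fujishige. Theory of principal partitions revisited. In *Research Trends in Combinatorial Optimization*. Springer, 2009.
9. S. Korsky, T. Saffat and D. Aiylam. Lipschitz functions on sparse graphs. arXiv:2401.07223, 2024.
10. L. McInnes, J. Healy and J. Melville. UMAP: Uniform manifold approximation and projection for dimension reduction. arXiv:1802.03426, 2018.
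11. Z. Nie and R. M. Brown. Estimates for a family of multi-linear forms. arXiv:1001.5090, 2010.
12. E. Panzer. Hepp's bound for Feynman graphs and matroids. *Ann. Inst. H. Poincaré D*, 10:31–119, 2023.
13. A. Ravuri, F. Vargas, V. Lalchand and N. D. Lawrence. Dimensionality reduction as probabilistic inference. arXiv:2304.07658, 2023.
14. J. Tang, J. Liu, M. Zhang and Q. Mei. Visualizing large-scale and high-dimensional data. In *WWW*, pages 287–297, 2016.
15. H. Van Assel, T. Espinasse, J. Chiquet and F. Picard. A probabilistic graph coupling view of dimension reduction. In *NeurIPS*, 2022. arXiv:2201.13053.
16. L. van der Maaten and G. Hinton. Visualizing data using t-SNE. *J. Mach. Learn. Res.*, 9:2579–2605, 2008.
17. S. Weinberg. High-energy behavior in quantum field theory. *Phys. Rev.*, 118:838–849, 1960.
18. Y. Zhou, H. Yang and H. Wang. A characterization of $k$-linear Stein–Weiss inequalities. arXiv:2612.10849, 2026.

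## A Proofs

In proving the inequalities of Theorems 1 and 2 and Corollary 1, we may assume that $k$ has bounded support, so that $M$ is finite. Indeed, multiply $k$ by the indicator of a ball, taken in the norm of $k$ if $k$ is radial. This preserves each hypothesis, and both sides of each inequality converge monotonically as the radius grows.

For a spanning forest $T$, the map from pinned configurations to $(X_i-X_j)_{ij\in T}$ preserves Lebesgue measure, because it is triangular with diagonal entries $\pm1$. In particular, the integral of a translation-invariant function does not depend on which nodes are pinned.

### A.1 Proof of Proposition 1

The function $h$ is piecewise affine, with positive slopes and with vertices among the points $(r(F),w(F))$. A set is therefore tight exactly when it maximizes $g_d=w-d\,r$ for some $d>0$. Both $\emptyset$ and $\mathcal E$ are tight.

Let $F$ maximize $g_d$ and $F'$ maximize $g_{d'}$, with $d\ge d'>0$. By submodularity of $r$,
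$$\begin{aligned}
0&\ge g_d(F\cap F')+g_{d'}(F\cup F')-g_d(F)-g_{d'}(F')\\
&=d\,[r(F)-r(F\cap F')]-d'\,[r(F\cup F')-r(F')]\\
&\ge(d-d')\,[r(F)-r(F\cap F')]\ \ge\ 0 .
\end{aligned}$$
Equality holds throughout. Hence $F\cap F'$ and $F\cup F'$ are tight, and
$$r(F)+r(F')=r(F\cap F')+r(F\cup F').\tag{2}$$
If $d>d'$, then $F$ and $F\cap F'$ have the same rank and the same value of $g_d$. They have the same weight, so $F\subset F'$.

Write $e\preceq e'$ if every tight set containing $e'$ contains $e$. The blocks are the equivalence classes of this preorder. Tight sets are down-sets by definition. Conversely, the down-set $D_b$ generated by a block $b$ is an intersection of tight sets, and every down-set is a union of such sets. This proves item 1.

Put $r_b=r(D_b)-r(D_b\setminus b)$. This is positive, because $w=h\circ r$ on tight sets and $w_b>0$. If $b$ is maximal in a tight set $F$, then (2) applied to $F\setminus b$ and $D_b$ gives $r(F)=r(F\setminus b)+r_b$. Item 2 follows by induction.

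A linear extension $b_1,\dots,b_L$ gives a maximal chain of tight sets $F_l=b_1\cup\dots\cup b_l$, with $F_0=\emptyset$. A set located at a breakpoint of $h$ maximizes $g_d$ for a nontrivial interval of values of $d$. It is thus comparable with every tight set, and so belongs to the chain. Hence $h$ is affine on $[r(F_{l-1}),r(F_l)]$, with slope $\delta_{b_l}$. This proves item 3. ∎

### A.2 Proof of Theorem 1

By Theorem 2, which is proved independently in Appendix A.4, it suffices to show that
$$\mathcal J_k(W)\le\mathcal T_k(W)\le A(W)\,\mathcal J_k(W).\tag{3}$$

For $t\in\mathbb R^{\mathcal E}$ and $s\in\mathbb R$, let $G_s(t)=\{e:t_e\le s\}$. Define $\tau_1\le\dots\le\tau_N$ by
$$r(G_s(t))=\#\{i:\tau_i\le s\}\quad\text{for all }s.$$
A spanning forest has at most $r(G_s(t))$ edges in $G_s(t)$. The forest built by Kruskal's algorithm attains this bound for all $s$. Since $M$ is non-decreasing, $\mu(t)=\prod_iM(\tau_i)$.

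Set $\Phi(t)=\mu(t)\mathrm e^{-\langle w,t\rangle}$. For $u\in\mathbb R^{\mathcal B}$, define $\hat u\in\mathbb R^{\mathcal E}$ by $\hat u_e=u_b$ for $e\in b$. If $u\in\mathcal O$, every $G_s(\hat u)$ is tight, and Proposition 1 gives $\mu(\hat u)=\prod_bM(u_b)^{r_b}$. Therefore
$$\mathcal T_k(W)=\Big(\prod_ew_e\Big)\int_{\mathbb R^{\mathcal E}}\Phi(t)\,\mathrm dt,\qquad \mathcal J_k(W)=\Big(\prod_bw_b\Big)\int_{\mathcal O}\Phi(\hat u)\,\mathrm du.\tag{4}$$

**Lower bound.** Given $t$, let $u_b=\min_{e\in b}t_e$, so that $\mu(t)\ge\mu(\hat u)$. The measure $\prod_{e\in b}w_e\mathrm e^{-w_et_e}\mathrm dt_e$ gives mass $\mathrm e^{-w_bs}$ to $\{u_b\ge s\}$. Its image under the minimum is therefore $w_b\mathrm e^{-w_bu_b}\mathrm du_b$. Keeping only those $t$ for which $u\in\mathcal O$ gives the first inequality in (3).

**Rounding.** Take a linear extension $b_1,\dots,b_L$, its chain $(F_l)$, and any reals $\tau_1\le\dots\le\tau_N$. For each $l$, choose $u_{b_l}$ to maximize $M(\tau)\mathrm e^{-\delta_{b_l}\tau}$ among the $r_{b_l}$ values $\tau_i$ with $r(F_{l-1})<i\le r(F_l)$. Then $u_{b_1}\le\dots\le u_{b_L}$, so $u\in\mathcal O$. By item 3 of Proposition 1,
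$$\Phi(\hat u)=\prod_b\big(M(u_b)\mathrm e^{-\delta_bu_b}\big)^{r_b}\ \ge\ \prod_{i=1}^NM(\tau_i)\mathrm e^{-d_i\tau_i}.\tag{5}$$

**Gain from rounding.** Now fix $t$, with its sequence $(\tau_i)$. Those sets $G_s(t)$ that are tight form a chain. Choose the linear extension so that $(F_l)$ contains this chain, and construct $u$ as above. By (5),
$$\Phi(t)\le\mathrm e^{-\Delta}\,\Phi(\hat u),\qquad\Delta=\langle w,t\rangle-\sum_id_i\tau_i .$$
We have $h(r(G_s(t)))=\sum_id_i\mathbf 1_{\tau_i\le s}$ and $w(G_s(t))=\sum_ew_e\mathbf 1_{t_e\le s}$. As $\sum_id_i=w(\mathcal E)$, integration in $s$ gives
$$\Delta=\int_{\mathbb R}\big[h(r(G_s(t)))-w(G_s(t))\big]\,\mathrm ds .$$
The integrand is non-negative, and each of its values is an integer multiple of $1/r_b$ for some block $b$. It is thus at least $1/N$ whenever $G_s(t)$ is not tight.

Suppose instead that $G_s(t)$ is tight, so that $G_s(t)=F_l$ for some $l$. Then $\tau_i\le s$ exactly when $i\le r(F_l)$. By the choice of $u$, it follows that $G_s(\hat u)=F_l=G_s(t)$.

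If $s$ lies strictly between $t_e$ and $\hat u_e$, the sets $G_s(t)$ and $G_s(\hat u)$ differ at $e$, so $G_s(t)$ is not tight. Hence $\Delta\ge\|t-\hat u\|_\infty/N$. We have shown that for every $t$ there is $u\in\mathcal O$ with
$$\Phi(t)\le\mathrm e^{-\|t-\hat u\|_\infty/N}\,\Phi(\hat u).\tag{6}$$

**Integration.** Let $v$ range over $u+(\mathcal O\cap[0,1]^{\mathcal B})$, which is a subset of $\mathcal O$ of volume at least $1/L!$. Since $M$ is non-decreasing, $\Phi(\hat u)\le\mathrm e^{w(\mathcal E)}\Phi(\hat v)$. Also $\|t-\hat v\|_\infty\le\|t-\hat u\|_\infty+1$. Averaging (6) over these $v$ and enlarging the domain gives
$$\Phi(t)\le L!\,\mathrm e^{w(\mathcal E)+1}\int_{\mathcal O}\mathrm e^{-\|t-\hat v\|_\infty/N}\,\Phi(\hat v)\,\mathrm dv .$$
The right side no longer involves $u$. With $m=\#\mathcal E$, we have $\int_{\mathbb R^m}\mathrm e^{-\|t\|_\infty/N}\mathrm dt=m!\,(2N)^m$. Integrating in $t$ and using (4) proves the second inequality in (3), with
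$$A(W)=L!\,m!\,(2N)^m\,\mathrm e^{w(\mathcal E)+1}\,\frac{\prod_ew_e}{\prod_bw_b}.\qquad∎$$

### A.3 Proof of Proposition 2

Put $s_l=\exp(4^l)$. By Remark 1 there are Euclidean radial kernels $k_1,k_2$ with level set volumes
$$M_1(t)=t^{-1}\mathrm e^{3t}\,\mathbf 1_{t>1},\qquad M_2(t)=\sum_{l\ge1}2^{-l}\mathrm e^{3s_l}\,\mathbf 1_{t>s_l}.$$
Both functions vanish for $t\le1$, so both kernels are bounded. Let $a_j(t)=M_j(t)\mathrm e^{-3t}$.

By (1), $\mathcal J_{k_1}(W)=18\int_1^\infty v^{-2}\log v\,\mathrm dv<\infty$. Since $a_2\le1$ and $\int a_2=1/3$, the integral $\mathcal J_{k_2}(W)$ is finite too.

The kernel $k_1+k_2$ is radial, and its level set volumes dominate both $M_1$ and $M_2$. Hence
$$\mathcal J_{k_1+k_2}(W)\ge18\iint_{u\le v}a_1(u)a_2(v)^2\,\mathrm du\,\mathrm dv\ge18\sum_{l\ge1}(\log s_l)\,4^{-l}\int_0^\infty\mathrm e^{-6y}\,\mathrm dy=\infty .$$
Theorem 1 gives the three conclusions. ∎

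### A.4 Proof of Theorem 2

Write $k(x)^{w_e}=\int\mathbf 1_{x\in K(t)}\,w_e\mathrm e^{-w_et}\,\mathrm dt$ on every edge. By Tonelli's theorem,
$$\mathcal I_k(W)=\int_{\mathbb R^{\mathcal E}}V(t)\prod_ew_e\,\mathrm e^{-w_et_e}\,\mathrm dt,$$
where $V(t)$ is the volume of the pinned configurations with $X_i-X_j\in K(t_e)$ for all $e=ij$. Keeping only the constraints of a spanning forest gives $V(t)\le\mu(t)$, with equality if the graph is a forest. This proves the upper bound.

Let $k$ be unimodal. We show that $V(t)\ge c^{-pN}\mu(t)$. Every edge lies in a spanning forest, so $\mu(t)=0$ if some $K(t_e)$ is null. Otherwise we may replace each $K(t_e)$ by its closure $K_e$, since the boundary of a convex set is null. The $K_e$ are symmetric convex bodies, totally ordered by inclusion. In the radial case they are dilates of one another.

For each body $Q$ of the form $K_e/2$, we construct a function $\psi_Q$ of finite nonempty sets $S\subset\mathbb R^p$. It is Borel in the points of $S$, invariant under translations, takes values in $[0,1]$, and satisfies:

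- **(a)** $\psi_Q=1$ on singletons, and $\psi_Q(S)=0$ unless $S-S\subset2Q$;
- **(b)** $\psi_Q\le\psi_{Q'}$ if $Q\subset Q'$;
- **(c)** $\int\psi_Q\big(S\cup(S'+z)\big)\,\mathrm dz\ge c^{-p}\,|2Q|\,\psi_Q(S)\,\psi_Q(S')$.

**Radial case, $c=2$.** Let $Y_Q(S)=\bigcap_{x\in S}(x+Q)$, the set of centers of the translates of $Q$ that contain $S$. Put $\psi_Q(S)=|Y_Q(S)|/|Q|$. Property (a) is immediate. Property (c) holds with equality, because $\int|Y\cap(Y'+z)|\,\mathrm dz=|Y|\,|Y'|$.

For (b), write $Q'=\lambda Q$ with $\lambda\ge1$. Translate $S$ so that $0\in S$, which gives $Y_Q(S)\subset Q$. For $y\in Y_Q(S)$ and $x\in S$,
$$\lambda y-x=(y-x)+(\lambda-1)y\in Q+(\lambda-1)Q=\lambda Q .$$
Thus $\lambda Y_Q(S)\subset Y_{\lambda Q}(S)$, and (b) follows.

**Unimodal case, $c=4$.** Let $\rho_Q(S)$ be the least $\rho\ge0$ such that a translate of $\rho Q$ contains $S$. Put $\psi_Q(S)=(1-\rho_Q(S))_+^p$. Properties (a) and (b) are immediate.

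For (c), set $a=1-\rho_Q(S)$ and $a'=1-\rho_Q(S')$. There is nothing to prove unless both are positive, and by symmetry we may assume $a\le a'$. Translate the two sets so that $S\subset(1-a)Q$ and $S'\subset(1-a')Q$. For $z\in a'Q$, let $y=az/(2a')$. Then $y\in\frac a2Q$ and $z-y\in(a'-\frac a2)Q$, so
$$S\cup(S'+z)\subset y+(1-\tfrac a2)Q .$$
The integrand in (c) is therefore at least $(a/2)^p$ on a set of volume $(a')^p|Q|$. This proves (c).

**Merging clusters.** Run Kruskal's algorithm, examining the edges in an order for which $K_e$ is non-decreasing. Let $T$ be the resulting spanning forest. A *cluster* is either a single node or a component created when an edge $e$ is accepted. In the second case, put $Q_C=K_e/2$ for the new cluster $C$.

A configuration $X_C$ on a cluster $C$ is *good* if, for every non-singleton cluster $C'\subset C$, it satisfies $X_i-X_j\in2Q_{C'}$ for all $i,j\in C'$. Let $\pi_C$ be the product of $c^{-p}|K_e|$ over the edges of $T$ inside $C$. We claim that every non-singleton cluster satisfies
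$$\int_{\text{good}}\psi_{Q_C}(X_C)\ \ge\ \pi_C,\tag{7}$$
where one node of $C$ is pinned.

Suppose that the edge $e$ merges $C'$ and $C''$ into $C$. The integral of $\psi_{Q_C}(X_{C'})$ over the good configurations on $C'$ is at least $\pi_{C'}$. For a singleton this follows from (a), and otherwise from (b) and induction. The same holds for $C''$.

A pinned configuration on $C$ consists of pinned configurations on $C'$ and $C''$ together with a relative translation $z$. If both parts are good and $\psi_{Q_C}(X_C)>0$, then $X_C$ is good by (a). Integrating first in $z$ and using (c), we find that the left side of (7) is at least $c^{-p}|K_e|\,\pi_{C'}\pi_{C''}=\pi_C$. This proves the claim.

Once an edge $e=ij$ has been examined, its endpoints lie in a common cluster $C$ with $2Q_C\subset K_e$. A configuration that is good on every connected component therefore satisfies all the constraints. Since $\psi_Q\le1$, multiplying (7) over the components gives
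$$V(t)\ge c^{-pN}\prod_{e\in T}|K_e|\ge c^{-pN}\mu(t).$$

**Optimality.** Let $k$ be the indicator of the closed unit ball $K$ of a norm, and let $W$ be a complete graph. Then $\mathcal T_k(W)=|K|^{n-1}$, and $\mathcal I_k(W)$ is the volume of the pinned configurations of diameter at most 1. All points of such a configuration lie in $K$.

Cover $K$ by finitely many compact sets of diameter at most $\varepsilon$. The union $U$ of those that meet the configuration satisfies $U-U\subset(1+2\varepsilon)K$. The Brunn–Minkowski inequality gives $|U-U|\ge2^p|U|$, so $|U|\le(\frac12+\varepsilon)^p|K|$. The number of possible sets $U$ is bounded by a constant $C_\varepsilon$ independent of $n$. Hence
$$\mathcal I_k(W)\le C_\varepsilon\,(\tfrac12+\varepsilon)^{p(n-1)}\,\mathcal T_k(W).$$
Letting $n\to\infty$ and then $\varepsilon\to0$ rules out every $c<2$. ∎

### A.5 Proof of Corollary 1

**Upper bound.** For $e\in b$, put $\delta_e=\delta_b$ and $x_e=w_e/\delta_e$. Then $x(b)=r_b$ and $x(\mathcal E)=N$. Fix a linear extension with chain $(F_l)$. The set $F_{l-1}$ maximizes $w-\delta_{b_l}r$. Together with submodularity, this gives, for all $F\subset\mathcal E$,
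$$x(F\cap b_l)\le r\big(F_{l-1}\cup(F\cap b_l)\big)-r(F_{l-1})\le r(F\cap F_l)-r(F\cap F_{l-1}).$$
Summing over $l$ yields $x(F)\le r(F)$.

By Edmonds' theorem [7], a non-negative vector with $x(F)\le r(F)$ for all $F$ and $x(\mathcal E)=N$ is a convex combination $\sum_T\lambda_T\mathbf 1_T$ of indicators of spanning forests. Thus $f_k=\prod_T\big(\prod_{e=ij\in T}k(X_i-X_j)^{\delta_e}\big)^{\lambda_T}$. Hölder's inequality gives
$$\mathcal I_k(W)\le\prod_T\prod_{e\in T}\Big(\int k^{\delta_e}\Big)^{\lambda_T}=\prod_b\Big(\int k^{\delta_b}\Big)^{r_b}=\prod_i\int k^{d_i}.$$

**Lower bound.** Take any reals $\tau_1,\dots,\tau_N$. Since $(d_i)$ is non-increasing, sorting the $\tau_i$ in increasing order does not decrease $\prod_iM(\tau_i)\mathrm e^{-d_i\tau_i}$. By (5), this product is at most $\Phi(\hat u)$ for some $u\in\mathcal O$. Restricting the integral defining $\mathcal T_k(W)$ to $\{t:t_e\ge\hat u_e\text{ for all }e\}$ gives $\mathcal T_k(W)\ge\Phi(\hat u)$. Take the supremum over the $\tau_i$ and apply Theorem 2.

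**Log-concave kernels.** Since $2(p+1)\le4^p$, it suffices to prove
$$\int k^d\le2(p+1)\sup_tM(t)\mathrm e^{-dt}.$$
Replacing $k$ by a multiple of $k^d$, we may assume that $d=1$ and $k(0)=\max k=1$. Call the supremum $S$. Convexity of $-\log k$ gives $K(t)\subset(t/t_0)K(t_0)$ for $t\ge t_0>0$. Taking $t_0=p+1$, we obtain
$$\int k=\int_0^\infty M(t)\mathrm e^{-t}\,\mathrm dt\le(p+1)S+S\int_0^\infty\Big(1+\frac y{p+1}\Big)^p\mathrm e^{-y}\,\mathrm dy\le2(p+1)S.\qquad∎$$

### A.6 Proof of Corollary 2

We may take $k$ to be the multiple of the stated radial function with $k(0)=1$. Put $\theta=p/\alpha$. Then $M$ vanishes on $(-\infty,0]$, is bounded on $[0,1]$, and is comparable to $\mathrm e^{\theta t}t^{-\theta\beta}$ on $[1,\infty)$. Adding 1 to all coordinates preserves $\mathcal O$. Hence $\mathcal J_k(W)$ is finite exactly when
$$\int_{\mathcal O\cap[1,\infty)^{\mathcal B}}\ \prod_b\mathrm e^{(\theta-\delta_b)r_bu_b}\,u_b^{-\theta\beta r_b}\,\mathrm du<\infty.\tag{8}$$

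If $\sigma>\theta$, every factor decays exponentially and (8) holds. For lower bounds, restrict the coordinates in $\mathcal B_\sigma$ to $[2,\infty)$ and the others to $[1,2]$. Since $\mathcal B_\sigma$ is an up-set, the integral then splits into a product over these two groups. This shows that (8) fails if $\sigma<\theta$.

Let $\sigma=\theta$. The factors outside $\mathcal B_\sigma$ are integrable. Together with the lower bound above and a rescaling, this shows that (8) is equivalent to the integrability of $\prod_{b\in\mathcal B_\sigma}u_b^{-\beta w_b}$ over the order-preserving maps $\mathcal B_\sigma\to[1,\infty)$.

Split this domain according to the linear extensions $b_1,\dots,b_l$ of $\mathcal B_\sigma$. On each piece, substitute $u_{b_j}=\exp(y_1+\dots+y_j)$ with all $y_j\ge0$. The integral over that piece equals
$$\prod_{j=1}^l\int_0^\infty\exp\Big(y\Big[\#U_j-\beta\sum_{b\in U_j}w_b\Big]\Big)\,\mathrm dy,\qquad U_j=\{b_j,\dots,b_l\}.$$
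As the extension varies, the $U_j$ range over exactly the nonempty up-sets of $\mathcal B_\sigma$. Theorem 1 concludes the proof. ∎

### A.7 Proof of Corollary 3

We may assume that $k$ is not zero almost everywhere. Consider the graph with arcs $1\to2$ and $j\to1$ for all $j\ge2$. It belongs to all four families, and $\mathcal I_k(W)=(\int k^2)(\int k)^{n-2}$. Hence $k\in L^1\cap L^2$ is always necessary.

**$D$-prior.** The arcs counted by $w(F)$ have distinct tails. So $w(F)$ is at most the number of nodes touched by $F$, which is at most $2r(F)$. All densities lie in $[1,2]$, and Corollary 1 gives sufficiency.

**$E$-prior.** All densities lie in $[1,n]$, which gives sufficiency. A single edge of weight $n$ has $\mathcal I_k(W)=\int k^n$, which gives necessity.

**$B$-prior and $\mathcal S_W$.** In these families $w_e\le\omega$, with $\omega=2$ and $\omega=2n$ respectively. Put $d^*=\omega n/2$. A connected set of edges on $\nu$ nodes has rank $\nu-1$ and weight at most $\omega\nu(\nu-1)/2$. Hence $w(F)\le d^*r(F)$. For nonempty $F$, equality holds only if $F$ is the complete graph with all weights equal to $\omega$.

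That complete graph therefore has a single block, and
$$\mathcal J_k(W)=d^*(n-1)\int_{\mathbb R}\big(M(t)\mathrm e^{-d^*t}\big)^{n-1}\,\mathrm dt .$$
By Theorem 1, the condition $k\in L^{d^*,\,d^*(n-1)}$ is sufficient for this graph, and it is necessary when $k$ is unimodal.

Finally, assume this condition and $k\in L^1$. Restricting the last integral to $[s,\infty)$ shows that $M(s)\mathrm e^{-d^*s}$ is bounded. For $1\le d<d^*$, this bound makes $M(t)\mathrm e^{-dt}$ integrable on $(-\infty,0]$, and $k\in L^1$ makes it integrable on $[0,\infty)$. Thus $k\in L^d$ for all such $d$. Every other graph of the family has its densities in $[1,d^*)$, so Corollary 1 applies. ∎
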